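# TRACKING ALL LIPSCHITZ LEARNING RULES ON ONE RANDOM SEED: SHARP FLUID APPROXIMATION RATES UNDER A DOEBLIN CONDITION

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Introduction. 2. Main Theorem and its Proof. 3. Application to Agents Playing a Markov Game. 4. Q-tables Playing a Prisoner's Dilemma on a Shared Seed. References. Appendix A. Additional Proofs.

## 1. Introduction

When reinforcement learning agents play a finite Markov game with a learning rate of order $1/N$, their parameters approximately follow an averaged ODE. Extending the stateless analysis of Banchio and Mantegazza 2022, Kerzreho 2025a states an expected error $O(N^{-1/3})$ on a finite horizon, under Lipschitz and Doeblin conditions. The proof in the later version, Kerzreho 2025b, gives $O(N^{-1/5})$. For one fixed system the correct order is $N^{-1/2}$, and it is known from the Poisson equation method (Benveniste, Métivier and Priouret 1990). Luczak and Norris 2013 obtain it with Gaussian tails in continuous time. Under further assumptions one also knows the bias (Allmeier and Gast 2024) and Gaussian approximations (Kong and Srikant 2026).

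All these results fix the algorithm before the noise is drawn, and their exceptional event depends on the algorithm. They do not cover an algorithm tuned on the seed with which it is run, or a continuum of initial conditions simulated with common random numbers. The obstacle is that, for a given seed, a trajectory is a discontinuous function of its initial condition and of its transition kernel.

This paper moves the supremum over time, initial conditions, update rules, kernels and dimensions inside the expectation. We keep the assumptions of Kerzreho 2025a: a finite state space, a finite horizon, and Lipschitz and Doeblin conditions, here with common constants. Call a seed *synchronising* if it makes chains started from different states merge. Under the Doeblin condition this is automatic when each state has its own independent random numbers. We prove the following bounds on the expected largest error.

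- On a synchronising seed, the error over **all** Lipschitz systems is $O(N^{-1/2}(\log N)^{3/4})$. A three-state example shows that this order cannot be improved.
- On a synchronising seed, it is $O(N^{-1/2})$ over all systems whose kernel is bounded in $C^{1,\alpha}$, even if the update rule is only Lipschitz. It is $O(\sqrt{r/N})$ over a Lipschitz family with $r$ parameters, which contains the known order for one system.
- On an arbitrary seed, the error over all Lipschitz systems is $O(N^{-1/4})$. A four-state example shows that this order cannot be improved either.

The closest uniform results we know concern policy search. Ng and Jordan 2000 and Bartlett and Tewari 2006 estimate the values of fixed policies from many independent episodes, and the former observe that uniform convergence depends on the simulator. Here there is a single run, during which the policy learns. The exponent $3/4$ comes from random matching in the plane (Shor 1986; Rhee and Talagrand 1988; Leighton and Shor 1989). We borrow the ellipsoid method of Talagrand 2021, Chapter 4, for the upper bound, and Shor's multiscale construction for the lower bound. Merging random maps appear in Propp and Wilson 1996, and Luczak and Norris 2013 use them to bound correctors. Our contribution is to chain over Markov trajectories, to show that the feedback of learning costs only $O(N^{-1/2})$ uniformly, and to determine what is lost without synchronisation.

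Section 2 contains the theorems and their proofs. Section 3 applies them to Markov games, and Section 4 treats Q-learning in the prisoner's dilemma.

## 2. Main Theorem and its Proof

### 2.1. Set up

Let $E=\{1,\dots,m\}$ with $m\ge2$. For a matrix $A$ write $|A|=\max_g\sum_{g'}|A(g,g')|$. Fix integers $k,T\ge1$ and reals $c\in(0,1)$, $L\ge1$. Let $\mathcal P$ be the set of stochastic matrices $Q$ satisfying the Doeblin condition: for some probability $q$, $Q^k(g,g')\ge c\,q(g')$ for all $g,g'$. Let $\pi_Q$ be the invariant law of $Q$, and fix a nonempty set $\mathcal Q\subset\mathcal P$.

A *seed* is an i.i.d. sequence of vectors $\xi_n=(\xi_n(g))_{g\in E}$, $n\ge 1$, whose coordinates are each uniform on $(0,1]$. It defines random maps of $E$,
$$\Phi_n^Q(g)=\min\Big\{g':\ \xi_n(g)\le\sum_{i\le g'}Q(g,i)\Big\}.$$
We call these partial sums the *thresholds* of row $g$. The *shared seed* has all its coordinates equal, and is the construction used in Kerzreho 2025a. The *independent seed* has independent coordinates.

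A *system* $S$ consists of a finite-dimensional normed space $V$, a set $D\subset V$, an initial point $(x_0,g_0)\in D\times E$, and maps $f:D\times E\to V$ and $P:D\to\mathcal Q$. Its trajectory starts from $(x_0,g_0)$ and satisfies
$$X_{n+1}=X_n+\frac1Nf(X_n,G_n),\qquad G_{n+1}=\Phi_{n+1}^{P_{X_n}}(G_n).\tag{1}$$
The law of one trajectory is the same for every kind of seed. The fluid limit is
$$y(0)=x_0,\qquad y'=\beta(y),\qquad \beta(x)=\sum_g\pi_{P_x}(g)f(x,g).\tag{2}$$

**Assumption 1.** *The system satisfies the following.*

- *$\|f\|\le L$, and the maps $f(\cdot,g)$ and $P$ are $L$-Lipschitz on $D$.*
- *For every $N$, the process $X_n$ almost surely stays in $D$ for $n\le TN$.*
- *Equation (2) has a solution in $D$ on $[0,T]$.*

The last item is implicit in Kerzreho 2025a. The maps $\Phi_n^Q$ only make transitions of positive probability, so the second item holds for every value of the seed.

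Let $\mathfrak S$ be the class of all systems satisfying Assumption 1, with any dimension and any norm. We study
$$e_N(S)=\max_{0\le n\le TN}\|X_n-y(n/N)\|.$$

**Assumption 2 (synchronisation).** *There are $\ell\ge1$ and $\rho>0$ such that, for every $Q\in\mathcal Q$, the map $\Phi^Q_\ell\circ\dots\circ\Phi^Q_1$ is constant with probability at least $\rho$.*

The letter $C$ denotes constants depending only on $m,k,c,L,T$, and on $\ell,\rho$ when Assumption 2 is used. Probabilities and expectations of uncountable suprema are understood as outer ones.

**Proposition 1.** *Let $\Pi_Q$ be the matrix whose rows all equal $\pi_Q$.*

*(a) The maps $Q\mapsto\pi_Q$ and $Q\mapsto Z_Q=(I-Q+\Pi_Q)^{-1}$ are bounded by $C$ and $C$-Lipschitz on $\mathcal P$, and $(I-Q)Z_Q=I-\Pi_Q$. In particular, $\beta$ is $C$-Lipschitz for every $S\in\mathfrak S$.*

*(b) Suppose $\xi_n(g)$ is not within $\delta$ of a threshold of row $g$ of $Q$. Then $\Phi_n^{Q'}(g)=\Phi_n^{Q}(g)$ for every stochastic $Q'$ with $|Q-Q'|\le\delta$. The excluded event has probability at most $2m\delta$.*

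*(c) The independent seed satisfies Assumption 2 with $\mathcal Q=\mathcal P$, $\ell=k(m-1)$ and $\rho=(c^2/m)^{m-1}$.*

These facts are standard, and are proved in the appendix.

For a nonempty family $\mathcal A\subset\mathfrak S$, consider the deterministic curves $t\in[0,T]\mapsto P_{y(t)}$, for $S\in\mathcal A$. Let $H_{\mathcal A}(\varepsilon)$ be the logarithm of the least number of sets of uniform diameter at most $\varepsilon$ that cover these curves. Put
$$\mathcal I(\mathcal A)=\int_0^1\sqrt{H_{\mathcal A}(\varepsilon^2)}\,d\varepsilon\ \in[0,\infty].$$

### 2.2. Theorem and its proof

**Theorem 1.** *Under Assumption 2, for every nonempty $\mathcal A\subset\mathfrak S$, every $N\ge2$ and every $u\ge1$,*
$$\mathbb P\left(\sup_{S\in\mathcal A}e_N(S)>\frac{C}{\sqrt N}\Big(u+\min\big\{\mathcal I(\mathcal A),(\log N)^{3/4}\big\}\Big)\right)\le e^{-u^2}.$$
*For the independent seed this holds with $\mathcal Q=\mathcal P$ and no further assumption.*

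For a single system, $\mathcal I(\mathcal A)=0$ and we may use the independent seed. Hence $\mathbb E\,e_N(S)\le CN^{-1/2}$ under Assumption 1 alone. The Euler scheme of (2), with which Kerzreho 2025a compares $X_n$, is within $C/N$ of $y$ as long as it stays in $D$.

*Proof.* Replacing $(N,f,L)$ by $(TN,Tf,TL)$, we may take $T=1$. Since $e_N\le2L$, we may take $N$ large. A failure probability $Ce^{-u^2}$ is enough, because the factor can be absorbed by enlarging the constant in the bound. In particular, we may treat the $m$ initial states separately, and we fix $g_0$. Lemmas 1 to 3 are stated after the proof.

**Step 1.** *Reduction to paths of kernels.* Let
$$\mathcal K=\big\{p=(p_0,\dots,p_{N-1})\in\mathcal Q^N:\ |p_{n+1}-p_n|\le L^2/N\big\},$$
with the distances
$$d_\infty(p,p')=\max_n|p_n-p'_n|,\qquad d_1(p,p')=\frac1N\sum_n|p_n-p'_n|.$$
For $p\in\mathcal K$ put $G^p_0=g_0$ and $G^p_{n+1}=\Phi_{n+1}^{p_n}(G^p_n)$, and define
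$$M_n(p)(g)=\sum_{j<n}\Big(\mathbb 1\{G^p_{j+1}=g\}-p_j(G^p_j,g)\Big).$$
For such arrays, $\|M\|=\max_{n\le N}\max_g|M_n(g)|$. Note that $\|M(p)\|\le N$.

A system $S$ gives two elements of $\mathcal K$: the random path $p^S_n=P_{X_n}$ and the deterministic path $\bar p^S_n=P_{y(n/N)}$. For every value of the seed, $G=G^{p^S}$ and
$$d_\infty(p^S,\bar p^S)\le L\,e_N(S).\tag{3}$$

Let $\varphi_j=Z_{p^S_j}f(X_j,\cdot)$, a function from $E$ to $V$. By Proposition 1(a), $\|\varphi_j(g)\|\le C$ and $\|\varphi_{j+1}(g)-\varphi_j(g)\|\le C/N$. With $M=M(p^S)$, the same proposition gives
$$f(X_j,G_j)-\beta(X_j)=\varphi_j(G_j)-\varphi_j(G_{j+1})+\sum_g\varphi_j(g)\big(M_{j+1}(g)-M_j(g)\big).\tag{4}$$
By summation by parts, the sum of (4) over $j<n$ has norm at most $C(1+\|M\|)$. Also, $y(n/N)$ is within $C/N$ of $x_0+\frac1N\sum_{j<n}\beta(y(j/N))$. Grönwall's lemma gives, for every $S$ and every value of the seed,
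$$e_N(S)\le\frac CN\big(1+\|M(p^S)\|\big).\tag{5}$$

**Step 2.** *Chaining over $\mathcal K$.* We may assume $u\le\sqrt N$. Let $j_0$ be the least integer with $2^{j_0}\ge u^2$. Let $J$ be the least integer $J\ge j_0$ with $2^J\ge\sqrt N$. Then $2^J\le2u\sqrt N$.

Take the nets $\mathcal K_j$, the maps $a_j$ and the numbers $t_j$ of Lemma 3. At level $j$, apply Lemma 2 with $v$ a large multiple of $2^j$, and take a union bound over the nets. Outside an event of probability at most $C\sum_{j\ge j_0}e^{-2^j}\le Ce^{-u^2}$, we have
$$\|M(p)-M(p')\|\le C\Big(\sqrt{N2^jd_1(p,p')}+2^j\Big)\quad\text{for }p,p'\in\mathcal K_j\cup\mathcal K_{j+1},\ j_0\le j\le J,\tag{6}$$
$$\|M(p)-M(a_Jp)\|\le C(N2^{-J}+2^J)\le Cu\sqrt N\quad\text{for }p\in\mathcal K,\tag{7}$$
$$\|M(p)\|\le Cu\sqrt N\quad\text{for }p\in\mathcal K_{j_0}.\tag{8}$$
From now on we work on the event where (6)–(8) hold.

Let $p\in\mathcal K$ and $j_0\le j\le J$. We have $d_1(a_ip,a_{i+1}p)\le C2^{-i}(t_i(p)+t_{i+1}(p))$. Summing (6) along $a_jp,\dots,a_Jp$ and adding (7) gives
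$$\|M(p)-M(a_jp)\|\le C\sqrt N\Big(u+\sum_{i=j}^J\sqrt{t_i(p)}\Big)\le C\sqrt N\big(u+(J-j+1)^{3/4}\big).\tag{9}$$
The last inequality is Hölder's inequality together with $\sum_it_i(p)^2\le C$.

Take $j=j_0$. Since $J-j_0+1\le C\log N$, inequalities (5), (8) and (9) yield
$$\sup_{S}e_N(S)\le CN^{-1/2}\big(u+(\log N)^{3/4}\big).\tag{10}$$
It remains to prove the bound involving $\mathcal I(\mathcal A)$. By (10), we may assume $u\le N^{1/4}$. Then $\sqrt N\le 2^J<2\sqrt N$.

**Step 3.** *A modulus of continuity.* Let $p,p'\in\mathcal K$ and $\delta=d_\infty(p,p')$.

If $\delta\le2^{-j_0}$, let $j$ be the largest integer in $[j_0,J]$ with $\delta\le2^{-j}$. Then $d_1(a_jp,a_jp')\le C2^{-j}$, so (6) gives $\|M(a_jp)-M(a_jp')\|\le Cu\sqrt N$. If $\delta>2^{-j_0}$, take $j=j_0$. The same bound then follows from (8).

In both cases, either $j=J$ or $2^{J-j}\le4\sqrt N\delta$. Applying (9) to $p$ and to $p'$, we obtain
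$$\|M(p)-M(p')\|\le C\sqrt N\Big(u+\big[\log\big(2+\sqrt N\,d_\infty(p,p')\big)\big]^{3/4}\Big).\tag{11}$$

**Step 4.** *Removing the feedback.* Inequality (11) holds for all pairs at once, so it applies to the random pair $(p^S,\bar p^S)$. Let $z=\sqrt N\,e_N(S)$. By (3), (5) and (11),
$$z\le C\Big(u+N^{-1/2}\|M(\bar p^S)\|\Big)+C\big[\log(2+Lz)\big]^{3/4}.$$
The last term is at most $z/2$ plus a constant. Therefore, simultaneously for all $S$,
$$e_N(S)\le C\Big(\frac u{\sqrt N}+\frac{\|M(\bar p^S)\|}N\Big).\tag{12}$$

**Step 5.** *Bounding $\|M(\bar p^S)\|$.* This is Dudley's classical chaining. For $0\le i\le J$, choose a $2^{-i}$-net $\mathcal N_i$, for $d_\infty$, inside the deterministic set $\{\bar p^S:S\in\mathcal A\}$. By the definition of $H_{\mathcal A}$ and by Lemma 3, we can arrange that
$$\log\#\mathcal N_i\le H_i:=\min\{H_{\mathcal A}(2^{-i}),\,C2^i\}.$$

Apply Lemma 2(a) to the points of $\mathcal N_0$, with $v=u^2$. For $1\le i\le J$, apply Lemma 2(b) with $v_i=2H_i+i+u^2$ to the pairs of $\mathcal N_{i-1}\times\mathcal N_i$ at distance at most $3\cdot2^{-i}$. The total failure probability is at most $Ce^{-u^2}$. Since $2^{-J}\le N^{-1/2}$, (11) shows that the last link, from $\mathcal N_J$ to $\bar p^S$, costs at most $Cu\sqrt N$. Hence
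$$\sup_{S\in\mathcal A}\|M(\bar p^S)\|\le Cu\sqrt N+C\sum_{i=1}^J\Big(\sqrt{N2^{-i}v_i}+v_i\Big).$$

Since $H_{\mathcal A}$ is nonincreasing, $\sum_i2^{-i/2}\sqrt{H_i}\le C\,\mathcal I(\mathcal A)$. Since $u\le N^{1/4}$, $\sum_iv_i\le C(2^J+u^2J)\le Cu\sqrt N$. The supremum is therefore at most $C\sqrt N(u+\mathcal I(\mathcal A))$, and (12) completes the proof. □

The first lemma says that rare changes in the random maps cause few disagreements. This holds even when the changes are chosen with knowledge of the future.

**Lemma 1.** *Let Assumption 2 hold and let $N\ge 4m^2\ell^2L^2/\rho$. Fix $p\in\mathcal K$ and events $B_n\in\sigma(\xi_n)$, $1\le n\le N$, and put $b=\sum_n\mathbb P(B_n)$. There is a random variable $W$ with the following two properties.*

- *For all $v\geq1$, $\mathbb P(W>C(b+v))\le e^{-v}$.*
- *For every value of the seed, if $p'\in\mathcal K$ satisfies $\Phi_n^{p'_{n-1}}=\Phi_n^{p_{n-1}}$ at each $n$ where $B_n$ does not occur, then $\#\{n\le N:G_n^p\ne G_n^{p'}\}\le W$.*

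*Proof.* Cut the steps into blocks of length $\ell$. Complete the last block by keeping $p$ constant and taking $B_n$ empty. Call block $i$ *disturbed* if one of its events $B_n$ occurs, and let $b_i$ be the probability of this. Call it *merging* if the composition of its maps $\Phi_n^{p_{n-1}}$ is constant. By Assumption 2 and Proposition 1(b), a block is merging with probability at least $\rho-2m^2\ell^2L^2/N\ge\rho/2$. Different blocks are independent.

Put $Y_0=0$ and
$$Y_i=\begin{cases}1&\text{if block $i$ is disturbed,}\\0&\text{if it is merging and not disturbed,}\\Y_{i-1}&\text{otherwise.}\end{cases}$$
By induction, the two chains agree at the end of block $i$ whenever $Y_i=0$. They agree throughout that block if $Y_{i-1}=Y_i=0$. So $W=2\ell\sum_iY_i$ has the second property.

Choose $\lambda>0$ with $\rho/2+(2-\rho)e^\lambda\le2$. Given the past, the expectation of $(2e^\lambda)^{Y_i}$ is at most $1+2e^\lambda b_i$ if $Y_{i-1}=0$. If $Y_{i-1}=1$, then $Y_i=0$ with probability at least $\rho/2-b_i$, so this expectation is at most
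$$\rho/2+(2-\rho)e^\lambda+2e^\lambda b_i\le2(1+2e^\lambda b_i).$$
Thus $\Lambda_i=2^{Y_i}\exp(\lambda\sum_{j\le i}Y_j)$ satisfies $\mathbb E\Lambda_i\le(1+2e^\lambda b_i)\,\mathbb E\Lambda_{i-1}$. It follows that $\mathbb E\exp(\lambda\sum_iY_i)\le\exp(2e^\lambda b)$. Markov's inequality gives the first property. □

**Lemma 2.** *Let Assumption 2 hold and let $N$ be as in Lemma 1. Fix $p,p'\in\mathcal K$, $\delta>0$ and $v\ge1$. Each of the following holds with probability at least $1-e^{-v}$.*

*(a) $\|M(p)\|\le C\sqrt{Nv}$.*

*(b) $\|M(p)-M(p')\|\le C\big(\sqrt{Nv\,d_1(p,p')}+v\big)$.*

*(c) $\|M(p)-M(p'')\|\le C(N\delta+v)$ for all $p''\in\mathcal K$ with $d_\infty(p,p'')\le\delta$.*

*Proof.* For deterministic $p$, each coordinate of $M(p)$ is a martingale with increments bounded by $1$. Part (a) is the maximal Azuma–Hoeffding inequality.

For (b), fix $g$ and let $\Delta_n=M_n(p)(g)-M_n(p')(g)$. This is a martingale with increments bounded by $2$. Its increment is the centred version of $\mathbb 1\{G^p_{n+1}=g\}-\mathbb 1\{G^{p'}_{n+1}=g\}$. By Proposition 1(b), the conditional variance of the increment is at most
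$$\mathbb 1\{G_n^p\ne G_n^{p'}\}+2m|p_n-p'_n|.$$
Apply Lemma 1 with $B_n=\{\Phi_n^{p_{n-1}}\ne\Phi_n^{p'_{n-1}}\}$, for which $b\le2m^2Nd_1(p,p')$. With probability at least $1-e^{-v}$, the predictable variation satisfies $\langle\Delta\rangle_N\le\sigma^2:=C(Nd_1(p,p')+v)$. For increments bounded by $2$, the inequality of Freedman 1975 reads
$$\mathbb P\Big(\max_{n\le N}|\Delta_n|\ge a,\ \langle\Delta\rangle_N\le\sigma^2\Big)\le2\exp\Big(-\frac{a^2}{2\sigma^2+4a/3}\Big).$$
Take $a=C(\sigma\sqrt v+v)$ and a union bound over $g$, and enlarge $C$ to absorb the constant factor in the probability.

For (c), let $B_n$ be the event that some $\xi_n(g)$ is within $\delta$ of a threshold of row $g$ of $p_{n-1}$. Then $b\le2m^2N\delta$. By Proposition 1(b), Lemma 1 applies to all the paths $p''$ at once. Comparing the sums term by term gives $\|M(p)-M(p'')\|\le2W+N\delta$. □

**Lemma 3.** *For $j\ge0$ there are deterministic sets $\mathcal K_j\subset\mathcal K$ with $\log\#\mathcal K_j\le C2^j$, and maps $a_j:\mathcal K\to\mathcal K_j$ and $t_j:\mathcal K\to(0,\infty)$, such that for every $p\in\mathcal K$,*
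$$d_\infty(p,a_jp)\le C2^{-j},\qquad d_1(p,a_jp)\le C2^{-j}t_j(p),\qquad\sum_jt_j(p)^2\le C.$$

This is a form of Talagrand's ellipsoid theorem, and it does not use Assumption 2. A direct proof is in the appendix.

We single out two kinds of families.

An *$r$-parameter family*, with $r\ge1$, consists of systems of $\mathfrak S$ that share $V$ and $D$. Their data $(x_0^\theta,f^\theta,P^\theta)$ are indexed by $\theta$ in a subset of the unit ball of an $r$-dimensional normed space. The data are $L$-Lipschitz in $\theta$, uniformly on $D\times E$. The initial state $g_0$ is free.

For $\alpha\in(0,1]$, the class $\mathfrak S_\alpha$ consists of the systems of $\mathfrak S$ whose kernel $P$ has a differentiable extension to a neighbourhood of $D$. Its derivative must be bounded by $L$ and $\alpha$-Hölder with constant $L$ on $D$, in operator norm. Nothing more is required of $f$.

**Corollary 1.** *Under Assumption 2, for $N\ge2$ and every $r$-parameter family $\mathcal A$,*
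$$\mathbb E\sup_{\mathfrak S}e_N\le C\frac{(\log N)^{3/4}}{\sqrt N},\qquad\mathbb E\sup_{\mathfrak S_\alpha}e_N\le\frac{C_\alpha}{\sqrt N},\qquad\mathbb E\sup_{\mathcal A}e_N\le C\sqrt{\frac rN},$$
*where $C_\alpha$ also depends on $\alpha$. Moreover, almost surely, $\sup_{\mathfrak S}e_N\le CN^{-1/2}(\log N)^{3/4}$ for all large $N$.*

The proof, given in the appendix, consists in estimating $\mathcal I$.

### 2.3. Arbitrary seeds

Without synchronisation, one altered transition can separate two trajectories forever. We then count trajectories instead of comparing them.

**Theorem 2.** *For any seed, for $N\ge2$ and every $r$-parameter family $\mathcal A$,*
$$\mathbb E\sup_{\mathfrak S}e_N\le CN^{-1/4},\qquad\mathbb E\sup_{\mathcal A}e_N\le C\sqrt{\frac{r\log N}N}.$$

*Proof.* As before, take $T=1$ and $N$ large, and fix $g_0$. Inequality (5) did not use Assumption 2.

**Step 1.** *A bound for finitely many rules.* A *rule* $\kappa$ assigns a stochastic matrix to each finite sequence of states. Say that $S$ is $\eta$-close to $\kappa$ if $|P_{X_n}-\kappa(G_0,\dots,G_n)|\le\eta$ for all $n<N$ and all values of the seed.

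Suppose that each member of a family is $\eta$-close to one of $R$ rules, with $\eta\le1$. We claim that for $u\ge1$, with probability at least $1-e^{-u^2}$, every member satisfies
$$e_N(S)\le C\sqrt{\eta+(u^2+\log R)/N}.\tag{13}$$

Fix a rule $\kappa$, a state $g$ and $\lambda\in[-1,1]$. Build random sets $\mathcal T_n$ of sequences, starting from $\mathcal T_0=\{(g_0)\}$. Let $\gamma=(g_0,\dots,g_n)\in\mathcal T_n$. If $\xi_{n+1}(g_n)$ is within $\eta$ of a threshold of row $g_n$ of $\kappa(\gamma)$, put all $m$ extensions of $\gamma$ in $\mathcal T_{n+1}$. Otherwise put in only the extension by $\Phi_{n+1}^{\kappa(\gamma)}(g_n)$. By Proposition 1(b), $\mathcal T_n$ contains the state sequence of every system that is $\eta$-close to $\kappa$.

Set
$$\mu(\gamma)=\sum_{j<n}\Big(\mathbb 1\{g_{j+1}=g\}-\kappa(g_0,\dots,g_j)(g_j,g)\Big),\qquad\Sigma_n=\sum_{\gamma\in\mathcal T_n}e^{\lambda\mu(\gamma)}.$$
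Hoeffding's lemma controls the extension by $\Phi_{n+1}^{\kappa(\gamma)}(g_n)$. The other extensions appear with probability at most $2m\eta$. Thus
$$\mathbb E[\Sigma_{n+1}\mid\xi_1,\dots,\xi_n]\le\big(e^{\lambda^2/2}+2em^2\eta\big)\Sigma_n\le e^{\lambda^2/2+6m^2\eta}\,\Sigma_n.$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-v}$,
$$\lambda\mu(\gamma)\le N\lambda^2/2+6m^2N\eta+v\quad\text{for all }n\le N,\ \gamma\in\mathcal T_n.$$

Take $v=u^2+\log(2mR)$ and $\lambda=\pm\sqrt{\eta+v/N}$. If $|\lambda|>1$, then (13) is trivial. Otherwise a union bound over $\kappa$, $g$ and the sign gives $|\mu(\gamma)|\le CN|\lambda|$. Along the state sequence of $S$, the quantities $M_n(p^S)(g)$ and $\mu(\gamma)$ differ by at most $N\eta\le N|\lambda|$. Now (5) gives (13).

**Step 2.** *Choice of the rules.* For $\mathfrak S$, use the rules $\kappa(g_0,\dots,g_n)=p_n$ with $p\in\mathcal K_j$, where $\sqrt N\le2^j<2\sqrt N$. Then $\eta\le CN^{-1/2}$ and $\log R\le C\sqrt N$. The appropriate rule, $a_jp^S$, now depends on the seed. This is harmless: the event of Step 1 controls all $R$ rules at once, and the argument only uses closeness along the realised state sequence.

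For an $r$-parameter family, split the parameter set into $R\le(CN)^r$ cells of diameter $1/N$, and attach a rule to each cell. If a state sequence can be produced by some member of the cell, the rule returns the current kernel of one such member. Otherwise its value is arbitrary. By Grönwall's lemma, two members of a cell that follow the same state sequence stay within $C/N$ of each other. So $\eta\le C/N$.

Integrating (13) over $u$ gives both bounds. □

We do not claim that the logarithm in the second bound of Theorem 2 is necessary.

### 2.4. Lower bounds

The two rates for the full class $\mathfrak S$ are optimal.

**Theorem 3.** *Let $T=1$. There is $c_0>0$ such that the following hold for all large $N$.*

*(a) For $(m,k,c,L)=(3,1,\frac12,5)$, there is a set $\mathcal Q$ for which every seed satisfies Assumption 2 and*
$$\mathbb E\sup_{\mathfrak S}e_N\ge c_0N^{-1/2}(\log N)^{3/4}.$$

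*(b) For $(m,k,c,L)=(4,2,\frac14,2)$, $\mathcal Q=\mathcal P$ and the shared seed,*
$$\mathbb E\sup_{\mathfrak S}e_N\ge c_0N^{-1/4}.$$

*Proof.* In both parts $D=V=\mathbb R^2$ with the maximum norm, and $x_0=0$.

**Step 1.** *Proof of (a).* For $w\in[0,1]$, let $Q_w$ have first row $(\frac12,\frac w2,\frac{1-w}2)$ and both other rows equal to $(1,0,0)$. Let $\mathcal Q$ be the set of these matrices. The map $\Phi_1^{Q_w}$ is constant when $\xi_1(1)\le\frac12$. This gives both the Doeblin condition and Assumption 2.

Let $K=\lfloor N/4\rfloor$. Let $w:[0,1]\to[0,1]$ be $1$-Lipschitz, extended by constants to $\mathbb R$, and put $\tilde w(x)=w(Nx^{(1)}/K)$. Take $g_0=1$ and
$$P_x=Q_{\tilde w(x)},\qquad f(x,g)=\Big(\mathbb 1\{g\ne1\},\ \mathbb 1\{g=2\}-\tilde w(x)\mathbb 1\{g\ne1\}\Big).$$
This system belongs to $\mathfrak S$ for large $N$. The invariant law of $P_x$ is $(\frac23,\frac{\tilde w}3,\frac{1-\tilde w}3)$, so $\beta=(\frac13,0)$.

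The times at which the chain leaves state $1$ do not depend on $w$. Number these departures $i=0,1,\dots$, and put $U_i=2\xi_n(1)-1$, where $n$ is the step of departure $i$. The $U_i$ are independent and uniform, and they are independent of the departure times. The first coordinate of $X$ counts the excursions from state $1$. Hence, at the time $\tau$ when the $K$-th excursion ends,
$$NX^{(2)}_\tau=\sum_{i<K}\big(\mathbb 1\{U_i\le w(i/K)\}-w(i/K)\big).$$
Since $\mathbb E\tau=3K\le 3N/4$, we have $\mathbb P(\tau\le N)\ge\frac14$. Lemma 4 below gives (a).

**Step 2.** *The systems for (b).* We use a walk built from products of signs, whose sensitivity to noise is studied in Prigent and Roberts 2020. Let $E=\{0,1\}^2$ in lexicographic order, let $g_0=(0,0)$, and write $\oplus$ for addition modulo $2$.

Let $w:\mathbb R\to[\frac14,\frac34]$ be $1$-Lipschitz. From $(b,a)$, the kernel $P_x$ moves to $(b\oplus a,0)$ with probability $w(x^{(1)})$, and to $(b\oplus a,1)$ otherwise. Put $f(x,(b,a))=(1,(-1)^b)$. All entries of $P_x^2$ are at least $\frac1{16}$, so the system belongs to $\mathfrak S$. Under the invariant law $b$ is uniform, so $\beta=(1,0)$.

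Let $\chi_n=1$ if $\xi_{n+1}\le w(n/N)$, and $\chi_n=-1$ otherwise. Then
$$NX_N^{(2)}=2+\sum_{n=0}^{N-3}\chi_0\chi_1\cdots\chi_n.\tag{14}$$

**Step 3.** *Choosing $w$ from the seed.* Let $R=\lceil\sqrt N\rceil$ and $A=6000$. Cut the indices in (14) into consecutive windows, each made of a *head* of $R$ indices and a *tail* of $AR$ indices. For a head starting at $n_0$, set
$$w(t)=\tfrac12+\lambda\min\Big\{t-\frac{n_0}N,\ \frac{n_0+R}N-t\Big\}\quad\text{for }t\in\Big[\frac{n_0}N,\frac{n_0+R}N\Big].$$
Set $w=\frac12$ elsewhere. The amplitudes $\lambda\in[0,1]$ are chosen one window after another.

Let $F$ be the event that raising $\lambda$ from $0$ to $1$ changes at least one $\chi_n$ of the head. The individual changes are independent, and their probabilities sum to $\lfloor R^2/4\rfloor/N\ge\frac15$. Hence $\mathbb P(F)\ge1-e^{-1/5}\ge\frac16$. On $F$, almost surely, some $\lambda$ changes exactly one sign. This reverses the contribution of the tail to (14).

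Let $\Gamma$ be the contribution of the tail when $\lambda=0$. Make the single change if $F$ occurs and $\Gamma<0$, and take $\lambda=0$ otherwise. Given the seed before the tail, $\Gamma$ is a sum of $AR$ independent symmetric signs. A sum of $n$ such signs has mean absolute value at least $\sqrt{n/3}$. So the tail contributes at least $\frac16\sqrt{AR/3}\ge7\sqrt R$ in expectation.

The contribution of the head is, in absolute value, at most three times the largest absolute partial sum of its terms at $\lambda=0$. By Doob's inequality its expectation is at least $-6\sqrt R$.

Each window therefore contributes at least $\sqrt R\ge N^{1/4}$ in expectation, and the leftover indices contribute zero. The number of windows is of order $\sqrt N$. For the selected system, (14) gives $\mathbb EX_N^{(2)}\ge c_0N^{-1/4}$, whereas $y^{(2)}(1)=0$. □

**Lemma 4.** *Let $U_0,\dots,U_{K-1}$ be independent and uniform on $(0,1]$. For large $K$ there is a finite set $\mathcal W$ of $1$-Lipschitz functions from $[0,1]$ to $[0,1]$ such that*
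$$\mathbb E\max_{w\in\mathcal W}\Big|\sum_{i<K}\big(\mathbb 1\{U_i\le w(i/K)\}-w(i/K)\big)\Big|\ge c_1\sqrt K(\log K)^{3/4},$$
*where $c_1>0$ is an absolute constant.*

This is the lower bound of Shor 1986, adapted to evenly spaced abscissae. The appendix gives a complete proof.

## 3. Application to Agents Playing a Markov Game

### 3.1. Framework

Consider a finite Markov game with transition function $\mathsf T$. Let $x$ collect the parameters of all the agents, and let $\sigma(x,s)$ be their joint policy in state $s$. Following Kerzreho 2025a, take $G_n=(s_n,a_n,s_{n+1})$, where $a_n$ is the joint action. The update is then a function $f(X_n,G_n)$, and the kernel is
$$P_x\big((s,a,s'),(s',a',s'')\big)=\sigma(x,s')(a')\,\mathsf T(s',a')(s'').$$

Agents usually act with their updated parameters, so $G_{n+1}$ is drawn with $P_{X_{n+1}}$ rather than $P_{X_n}$. Theorems 1 and 2 and Corollary 1 also hold with this convention. Indeed, the path $p_n^S=P_{X_{n+1}}$ still lies in $\mathcal K$, and $p_n^S$ is still a function of $G_0,\dots,G_n$. Relations (3) and (4) acquire an error of at most $C/N$, which affects neither (5) nor (12).

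### 3.2. Application of the theorem

Suppose Assumptions 1 and 2 hold with common constants. The bounds are uniform, so the system may be selected after the whole seed has been seen. Whatever initial parameters, hyperparameters and update rule are selected in this way, the run follows their ODE up to an expected error $O(N^{-1/2}(\log N)^{3/4})$. Within $\mathfrak S_\alpha$ the error is $O(N^{-1/2})$.

This includes a player who knows the seed in advance and uses a mixed strategy that is a Lipschitz function of $n/N$. Add one coordinate with update $1$, which serves as a clock, and one whose update is that player's reward. Provided the enlarged systems satisfy the two assumptions, the player's average reward differs from the ODE prediction by $O(N^{-1/2}(\log N)^{3/4})$ in expectation. Theorem 3(b) shows that, without synchronisation, the difference can be of order $N^{-1/4}$.

## 4. Q-tables Playing a Prisoner's Dilemma on a Shared Seed

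In the example of Kerzreho 2025a, two Q-tables play a prisoner's dilemma whose state is the last joint action. Payoffs lie in $[0,4]$, and each policy mixes a softmax with uniform exploration.

Fix $\gamma_0\in(0,1)$, $\tau_0>0$, $\varepsilon_0\in(0,1]$ and $B\ge4/(1-\gamma_0)$. Consider all choices of the following:

- payoffs in $[0,4]$ and initial tables in $D=[-B,B]^{16}$;
- base learning rates in $[0,1]$ and discount factors in $[0,\gamma_0]$;
- temperatures at least $\tau_0$ and exploration rates in $[\varepsilon_0,1]$.

An update moves one entry toward a target in $[-B,B]$, so $x+f(x,g)\in D$ for $x\in D$. Since $D$ is closed and convex, both the recursion and the ODE stay in $D$. The update is bounded and Lipschitz, and the kernel has bounded first and second derivatives, uniformly over the choices above.

Order $E$ lexicographically, with the joint action $CC$ first. This action always has probability at least $\varepsilon_0^2/4$. If two consecutive values of the shared seed are at most $\varepsilon_0^2/4$, every state is sent to $(CC,CC,CC)$. So the Doeblin condition and Assumption 2 hold with $k=\ell=2$ and $c=\rho=\varepsilon_0^4/16$.

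All these systems therefore lie in $\mathfrak S_1$ for a suitable $L$. The maximum in the Bellman update is no obstacle, because only the kernel has to be smooth. Corollary 1 gives
$$\mathbb E\Big[\sup_{\text{all choices above}}\ \max_{n\le TN}\|X_n-y(n/N)\|\Big]=O(N^{-1/2}),$$
where all the runs are driven by one sequence of uniform random numbers.

## References

[1] S. Allmeier and N. Gast. "Computing the bias of constant-step stochastic approximation with Markovian noise". In: *arXiv:2405.14285* (2024).

[2] M. Banchio and G. Mantegazza. "Artificial intelligence and spontaneous collusion". In: *arXiv:2202.05946* (2022).

[3] P. L. Bartlett and A. Tewari. "Sample complexity of policy search with known dynamics". In: *Advances in Neural Information Processing Systems* 19 (2006).

[4] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

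[5] D. A. Freedman. "On tail probabilities for martingales". In: *Annals of Probability* 3 (1975).

[6] Y. Kerzreho. *Tracking reinforcement learning agent playing a finite state Markov game with a fluid approximation*. Université Paris-Dauphine, 2025a.

[7] Y. Kerzreho. "Homogenization of multi-agent learning dynamics in finite-state Markov games". In: *arXiv:2506.21079* (2025b).

[8] A. N. Kolmogorov and V. M. Tikhomirov. "ε-entropy and ε-capacity of sets in function spaces". In: *Uspekhi Matematicheskikh Nauk* 14.2 (1959).

[9] S. T. Kong and R. Srikant. "Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation". In: *arXiv:2602.02445* (2026).

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] T. Leighton and P. Shor. "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms". In: *Combinatorica* 9 (1989).

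[12] M. J. Luczak and J. R. Norris. "Averaging over fast variables in the fluid limit for Markov chains: application to the supermarket model with memory". In: *Annals of Applied Probability* 23.3 (2013).

[13] A. Y. Ng and M. Jordan. "PEGASUS: a policy search method for large MDPs and POMDPs". In: *Uncertainty in Artificial Intelligence* (2000).

[14] M. Prigent and M. I. Roberts. "Noise sensitivity and exceptional times of transience for a simple symmetric random walk in one dimension". In: *Probability Theory and Related Fields* 178 (2020).

[15] J. G. Propp and D. B. Wilson. "Exact sampling with coupled Markov chains and applications to statistical mechanics". In: *Random Structures & Algorithms* 9 (1996).

[16] W. T. Rhee and M. Talagrand. "Exact bounds for the stochastic upward matching problem". In: *Transactions of the American Mathematical Society* 307 (1988).

[17] P. W. Shor. "The average-case analysis of some on-line algorithms for bin packing". In: *Combinatorica* 6 (1986).

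[18] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. 2nd ed. Springer, 2021.

## Appendix A. Additional Proofs

We use the following result of Kolmogorov and Tikhomirov 1959. A set of functions on a compact interval that is bounded in Lipschitz norm can be covered by $\exp(O(1/\varepsilon))$ sets of uniform diameter $\varepsilon\le1$. For a set bounded in $C^{1,\alpha}$, $\exp(O(\varepsilon^{-1/(1+\alpha)}))$ sets suffice.

### A.1. Proposition 1

*Proof.* (a) For a signed measure $\mu$ of mass zero, the Doeblin condition gives $\|\mu Q^j\|_1\le(1-c)^{\lfloor j/k\rfloor}\|\mu\|_1$. Hence $Z_Q=I+\sum_{j\ge1}(Q^j-\Pi_Q)$ exists, and $|Z_Q|\le1+2k/c$. Since $\Pi_QZ_Q=\Pi_Q$, we have $(I-Q)Z_Q=I-\Pi_Q$. The Lipschitz bounds follow from
$$\pi_{Q'}-\pi_Q=\sum_{j\ge0}\pi_{Q'}(Q'-Q)Q^j,\qquad Z_Q-Z_{Q'}=Z_Q(Q-Q'-\Pi_Q+\Pi_{Q'})Z_{Q'}.$$

(b) Each of the $m$ thresholds of row $g$ moves by at most $\delta$ when $Q$ is replaced by $Q'$.

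(c) With the independent seed, two trajectories move independently until they meet, and together afterwards. They have therefore met by time $k$ with probability at least $\sum_g(c\,q(g))^2\ge c^2/m$. So in each stretch of $k$ steps, the image of $E$ loses a point with conditional probability at least $c^2/m$, unless it is already a singleton. Use $m-1$ stretches. □

### A.2. Lemma 3

*Proof.* Identify $p$ with the piecewise linear function on $[0,1]$ such that $p(n/N)=p_n$ and $p(1)=p_{N-1}$. View it in $L^2$, with the Frobenius norm on matrices. In a Euclidean space,
$$\int_0^1\|(1-t)a+tb\|^2dt\ge\frac{\|a\|^2+\|b\|^2}6,$$
so $d_1(p,p')\le C\|p-p'\|_{L^2}$.

Expand $p$ in the basis $\cos(\pi lt)$, $l\ge0$. Let $p^{[0]}$ be its mean. For $i\ge1$, let $p^{[i]}$ be its component with frequencies $2^{i-1}\le l<2^i$. The component $p^{[i]}$ lies in a space of dimension at most $m^22^i$.

Put $s_i=2^i\|p^{[i]}\|_{L^2}$. The derivative of $p$ is bounded by $C$, so Bessel's inequality for its sine coefficients gives $\sum_is_i^2\le C$. Also $s_0\ge1$, because $p^{[0]}$ is a stochastic matrix.

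Let $t_j(p)$ be the least number of the form $2^z$, $z\in\mathbb Z$, that is at least $\max_i2^{-|i-j|/2}s_i$. Then
$$\sum_jt_j(p)^2\le4\sum_{i,j}2^{-|i-j|}s_i^2\le C.$$
Moreover $2^{-j/2}\le t_j\le C$, so $t_j$ takes at most $C+j$ values.

Fix one such value $t$, and consider the paths with $t_j(p)=t$. Put $\delta_i=t\,2^{-j}2^{-|i-j|/2}$. For $i>j$ we have $\|p^{[i]}\|_{L^2}\le\delta_i$. For $i\le j$, the component $p^{[i]}$ lies in a ball of radius $4^{j-i}\delta_i$. By comparing volumes, this ball is covered by $(3\cdot4^{j-i})^{m^22^i}$ balls of radius $\delta_i$. Now
$$\sum_{i\le j}m^22^i\log(3\cdot4^{j-i})\le C2^j\qquad\text{and}\qquad\sum_i\delta_i\le C2^{-j}t.$$
Thus $\mathcal K$ splits into at most $e^{C2^j}$ cells, on each of which $t_j$ is constant and the $d_1$-diameter is at most $C2^{-j}t_j$.

Intersect this partition with a partition into $e^{C2^j}$ cells of $d_\infty$-diameter at most $2^{-j}$, given by the Kolmogorov–Tikhomirov bound. Choose one point in each nonempty cell. These points form $\mathcal K_j$, and $a_jp$ is the point chosen in the cell of $p$. □

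### A.3. Corollary 1

*Proof.* Integrating the tail in Theorem 1 gives, for any family $\mathcal A$,
$$\mathbb E\sup_{\mathcal A}e_N\le CN^{-1/2}\Big(1+\min\{\mathcal I(\mathcal A),(\log N)^{3/4}\}\Big).$$
This contains the first bound. The almost sure statement follows from the choice $u=\sqrt{2\log N}$ and the Borel–Cantelli lemma.

For $S\in\mathfrak S_\alpha$, the curve $t\mapsto P_{y(t)}$ has derivative $\nabla P_{y(t)}\,\beta(y(t))$. This derivative is bounded and $\alpha$-Hölder, with constants that do not depend on $S$. Hence $H_{\mathfrak S_\alpha}(\varepsilon)\le C_\alpha\varepsilon^{-1/(1+\alpha)}$, and
$$\mathcal I(\mathfrak S_\alpha)\le C_\alpha\int_0^1\varepsilon^{-1/(1+\alpha)}d\varepsilon<\infty.$$

In an $r$-parameter family, Proposition 1(a) and Grönwall's lemma show that the curve is $C$-Lipschitz in $\theta$ for the uniform norm. The volume bound for the unit ball gives $H_{\mathcal A}(\varepsilon)\le r\log(C/\varepsilon)$. Therefore $\mathcal I(\mathcal A)\le C\sqrt r$. □

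### A.4. Lemma 4

*Proof.* Give each point $(i/K,U_i)$ an independent symmetric sign $\epsilon_i$. Put $J=\lfloor(\log K)/20\rfloor$, $s=1/(4\sqrt J)$ and $h_j=16^{-j}$. The *cells of level $j$* are the intervals of the regular partition of $[0,1]$ with mesh $h_j$.

**Step 1.** *Construction.* We build functions $w_0=\frac12,w_1,\dots,w_J$, with $w_j$ affine on each cell of level $j$. For $j<J$, call such a cell $I$ *active* if $|w_j'|<\frac12$ on $I$. For an active cell, consider the region
$$R_I=\big\{(t,v):\ t\text{ in the middle half of }I,\ |v-w_j(t)|\le sh_j/8\big\}.$$
Let $\Gamma_I$ be the sum of the signs of the points in $R_I$. On $I$, set
$$w_{j+1}(t)=w_j(t)\pm s\,\mathrm{dist}(t,\partial I),$$
with the sign $+$ if $\Gamma_I>0$ and $-$ otherwise. On inactive cells set $w_{j+1}=w_j$.

All slopes are at most $\frac12+s\le1$ in absolute value. Also $|w_j-\frac12|\le\frac14$, so all the regions lie in the unit square. Let $\mathcal W$ be the finite set of possible functions $w_J$.

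The derivative of $w_{j+1}-w_j$ has mean zero on each cell of level $j$, so it is orthogonal to $w_j'$. Hence $\int(w_j')^2\le js^2\le\frac1{16}$. At every level, the active cells therefore have total length at least $\frac34$.

**Step 2.** *The regions are disjoint.* On the middle half of an active cell $I$ of level $j$, the curve moves by at least $sh_j/4$. All later moves add up to at most $sh_j/30$. Every later region lies within $sh_j/128$ of a later curve. Since $\frac14-\frac1{30}>\frac18+\frac1{128}$, later regions do not meet $R_I$. For the same reason, $w_J$ passes above $R_I$ if $\Gamma_I>0$, and below it otherwise. Regions of the same level are disjoint because their bases are.

**Step 3.** *The regions contain enough points.* At most $2^j$ regions can occur over a given cell of level $j$. So at most $32^J\le K^{0.18}$ regions can occur in all.

The number of points in a given region of level $j$ is a sum of independent indicators. For large $K$ its mean is at least $Ksh_j^2/16\ge K^{0.7}$. By Chebyshev's inequality and a union bound, with probability at least $\frac12$, every possible region of every level $j$ contains at least $Ksh_j^2/32$ points. This event depends only on $(U_i)$. Fix $(U_i)$ in it.

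**Step 4.** *The gain.* Changing the sign of a point that lies in no examined region does not change the construction. Such points therefore contribute zero in expectation, and Step 2 gives
$$\mathbb E_\epsilon\sum_i\epsilon_i\mathbb 1\{U_i\le w_J(i/K)\}=\mathbb E_\epsilon\sum_{I\text{ active}}(\Gamma_I)_+.$$
By disjointness, given what was examined at earlier levels, the signs in $R_I$ are still independent and symmetric. So the conditional mean of $(\Gamma_I)_+$ is at least $\frac12h_j\sqrt{Ks/96}$. Summing over the active cells and the $J$ levels, the right-hand side is at least
$$\tfrac38J\sqrt{Ks/96}=c_2\sqrt K\,J^{3/4}$$
for an absolute constant $c_2>0$. Consequently,
$$\mathbb E\max_{w\in\mathcal W}\Big|\sum_i\epsilon_i\mathbb 1\{U_i\le w(i/K)\}\Big|\ge\frac{c_2}2\sqrt K\,J^{3/4}.$$

**Step 5.** *Removing the signs.* Summation by parts and Doob's inequality give $\mathbb E\max_w|\sum_i\epsilon_iw(i/K)|\le4\sqrt K$.

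For independent centred random vectors $F_i$ in a normed space, the symmetrisation inequality states that $\mathbb E\|\sum_i\epsilon_iF_i\|\le2\,\mathbb E\|\sum_iF_i\|$ (Ledoux and Talagrand 1991, Lemma 6.3). Apply it to
$$F_i=\big(\mathbb 1\{U_i\le w(i/K)\}-w(i/K)\big)_{w\in\mathcal W}$$
with the maximum norm. The expectation in the lemma is then at least $\frac{c_2}4\sqrt K\,J^{3/4}-2\sqrt K$, which gives the result for large $K$. □
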